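# The Memory Cost of Epistemic Uncertainty with the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvo-Ordoñez, Palla and Ciosek proposed reading the posterior covariance of a Neural Tangent Kernel Gaussian Process (NTK-GP) off a few extra predictor networks. We determine how far any method of this kind can be compressed. Suppose the network has $p$ parameters, an input takes $d$ bits, and there are $n$ distinct training inputs. Storing the posterior variance to relative error $\varepsilon$ at every input then takes $\Theta(d\min\{n,p/\varepsilon\})$ bits in the worst case, until this reaches the size $p^2$ of the whole covariance matrix. The upper bound holds for every architecture and saves a factor $1/\varepsilon$ over posterior sampling. The lower bound holds for randomly initialized two-layer ReLU networks of polynomial width, and applies to every data structure. If accuracy is required only one input at a time, the cost is $\Theta(p\sqrt d/\varepsilon)$ for $\sqrt d/p\le\varepsilon\le d^{-1/2}$.

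## 1 Introduction

Calvo-Ordoñez, Palla and Ciosek [1], building on Jacot et al. [2], showed that the posterior covariance of an NTK-GP with observation noise can be assembled from predictor networks, each trained on a regularized squared loss. With enough predictors, their estimate becomes exact. The appeal of the method is that a handful may be enough, and their one-dimensional experiment uses five.

This raises two questions. First, if we may change the targets, the training procedure and the way the predictors are combined, how few predictors can suffice? Second, is the Monte Carlo rate unavoidable? Estimating a variance from posterior samples takes order $\varepsilon^{-2}$ networks at one input, and a union bound gives order $d/\varepsilon^2$ for all inputs at once. The second guarantee is the relevant one when queries are chosen using the estimate, as in Bayesian optimization.

We settle both questions in terms of memory. An estimate that is accurate everywhere needs order $d/\varepsilon$ bits per network parameter in the worst case, so no fixed number of finite-precision predictors is enough. That many bits also suffice, so the Monte Carlo rate can be beaten. Our estimator keeps a coarse coreset of the data and uses the predictors only to correct its error.

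**Contributions.** We construct this estimator for arbitrary architectures (Theorem 3.3). We prove that its memory is optimal up to constant factors, under both uniform and pointwise accuracy (Theorem 4.1).

## 2 Preliminaries

**Neural Tangent Kernel.** Let $\phi(x)=\nabla_\theta f(x;\theta_0)\in\mathbb R^p$. As in [1], the NTK-GP has kernel $\phi(x)^\top\phi(x')$ and observation noise $\sigma^2>0$. The posterior variance does not depend on the labels, so a dataset is a list $S=(x_1,\dots,x_N)$ of points of a domain $\mathcal X$, with repetitions allowed. By the Woodbury identity, the posterior variance is

$$v(x)=\phi(x)^\top A^{-1}\phi(x),\qquad A=I+\sigma^{-2}\sum_{i=1}^N\phi(x_i)\phi(x_i)^\top .$$

**Summaries.** A *$b$-bit summary* consists of an encoder, which maps a dataset to $\{0,1\}^b$, and a decoder, which maps that string to a function $\hat v$ on $\mathcal X$. Both know $\phi$, $\sigma$ and $\mathcal X$. They may share randomness and use unlimited computation. The summary is

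- *uniformly $\varepsilon$-accurate* if, for every dataset, with probability at least $1/2$ we have $|\hat v(x)-v(x)|\le\varepsilon v(x)$ for all $x\in\mathcal X$;
- *pointwise $\varepsilon$-accurate* if $\mathbb E(\hat v(x)-v(x))^2\le\varepsilon^2v(x)^2$ for every dataset and every $x\in\mathcal X$.

For example, $K$ predictor networks in single precision form a $32Kp$-bit summary.

**Eigenvector Predictors.** The conservative estimator of [1] trains predictors on the top $K$ eigenvectors of the kernel matrix. Summed over the training inputs, its estimates are at least the sum of the omitted eigenvalues, whereas the true variances sum to at most $\sigma^2p$. For small $\sigma$, relative accuracy therefore forces $K$ to equal the rank of the kernel matrix.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The positive constants $c,C$ may change from line to line.

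## 3 Method

Algorithm 1 gives our estimator. We analyze it in Section 3.1 and count its bits in Section 3.2. Earlier work is discussed in Appendix A, and omitted proofs are in Appendix B.

For inputs with weights $\omega_i$ (equal to one for $S$) and targets $y_i$, let Train return the minimizer of

$$\sum_i\omega_i\big(y_i-\phi(x_i)^\top\theta\big)^2+\sigma^2\|\theta\|^2 .$$

This is the posterior-mean loss of [1] for the linearized network, and gradient descent minimizes it. A *$\delta$-coreset* is a weighted sublist $\tilde S$ of $S$ such that $\tilde A=I+\sigma^{-2}\sum_i\omega_i\phi(x_i)\phi(x_i)^\top$ satisfies $(1-\delta)A\preceq\tilde A\preceq(1+\delta)A$.

**Algorithm 1: Posterior Variance from Paired Predictors**

```
procedure Residual(S, g)
    return g − Train(S, targets y_i = φ(x_i)ᵀg)

procedure Train-Posterior-Variance(S, δ, K)
    S̃ ← a δ-coreset of S
    for j = 1, …, K
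        draw g ~ N(0, Ã)
        θ_j ← Residual(S, g);   θ̃_j ← Residual(S̃, g)
    return S̃ and the K pairs (θ_j, θ̃_j)

procedure Query-Posterior-Variance(x)
    ṽ ← φ(x)ᵀ Residual(S̃, φ(x))
    return ṽ + (1/K) Σ_j [φ(x)ᵀθ̃_j] · [φ(x)ᵀ(θ_j − θ̃_j)]
```

To draw $g$, add $\sigma^{-1}\sum_i\sqrt{\omega_i}\,\xi_i\phi(x_i)$ to a standard Gaussian vector, with independent $\xi_i\sim\mathcal N(0,1)$.

### 3.1 Paired Predictors

The error of the coreset and the sampling error multiply.

**Proposition 3.1.** *Let $\delta\le1/2$. The output of Algorithm 1 is unbiased, and for $0<t\le K$,*

$$\mathbb E(\hat v(x)-v(x))^2\le\frac{C\delta^2}{K}v(x)^2,\qquad \Pr\Big[|\hat v(x)-v(x)|>C\delta\sqrt{t/K}\,v(x)\Big]\le2e^{-t}.$$

*Proof.* With targets $\phi(x_i)^\top g$, Train returns $A^{-1}(A-I)g$. Hence $\theta_j=A^{-1}g$, and likewise $\tilde\theta_j=\tilde A^{-1}g$. Put

$$G=\tilde A^{1/2}A^{-1}\tilde A^{1/2}-I,\qquad y=\tilde A^{-1/2}\phi(x).$$

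Then $\|G\|\le\delta$ and $v(x)=\|y\|^2+y^\top Gy\ge\|y\|^2/2$. Writing the $j$-th draw as $g=\tilde A^{1/2}\zeta_j$ with $\zeta_j$ standard Gaussian gives

$$\hat v(x)=\|y\|^2+\frac1K\sum_{j=1}^K(y^\top\zeta_j)(y^\top G\zeta_j).\tag{1}$$

Each summand has mean $y^\top Gy$. Its two factors have sub-Gaussian norms at most $C\|y\|$ and $C\delta\|y\|$, so it has sub-exponential norm at most $C\delta v(x)$. This bounds the variance, and Bernstein's inequality bounds the tail [3, Lemma 2.7.7 and Theorem 2.8.1]. ∎

### 3.2 Counting Bits

A coreset point has a Jacobian of length $p$, but we only need to store the input.

**Lemma 3.2.** *Suppose $|\mathcal X|,N\le2^d$ and $2^{-d-1}\le\delta\le1/2$. Every dataset has a $\delta$-coreset that can be written in $Cpd/\delta^2$ bits.*

The proof of the next theorem shows that a pair of predictors can be stored in $5p$ bits. For uniform accuracy we therefore minimize $pd/\delta^2+pK$ subject to $\delta\sqrt{d/K}\lesssim\varepsilon$. This gives $\delta\asymp\sqrt\varepsilon$ and $K\asymp d/\varepsilon$.

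**Theorem 3.3.** *Let $\phi:\mathcal X\to\mathbb R^p$ be arbitrary, let $0<\varepsilon\le1$, and suppose $|\mathcal X|,N,1/\varepsilon\le2^d$. With an absolute constant $C$:*

*(a) For datasets with at most $n$ distinct inputs, there is a uniformly $\varepsilon$-accurate summary with $Cd\min\{n,p/\varepsilon\}$ bits.*

*(b) If $\varepsilon\le d^{-1/2}$, there is a pointwise $\varepsilon$-accurate summary with $Cp\sqrt d/\varepsilon$ bits.*

Neither bound depends on $\sigma$ or on the conditioning of the kernel.

## 4 Lower Bound

Consider the network

$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^ma_j\max\{w_j^\top x,0\},\qquad x\in\mathbb R^d,$$

whose $p=m(d+1)$ parameters are initialized independently from $\mathcal N(0,1)$. In this section and its proofs, constants depend only on the exponent $\alpha$ below.

**Theorem 4.1.** *Fix $\alpha\ge1$. Let $d$ be sufficiently large, $d\le m\le d^\alpha$ and $0<\sigma\le1$. With probability at least $1-2/d$ over the initialization, the following hold.*

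*(a) If $d/p\le\varepsilon\le c$ and $n\ge2d$, every uniformly $\varepsilon$-accurate summary for datasets with at most $n$ distinct inputs uses at least $c\,d\min\{n,p/\varepsilon\}$ bits.*

*(b) If $\sqrt d/p\le\varepsilon\le c$, every pointwise $\varepsilon$-accurate summary uses at least $c\,p\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ bits.*

*In each case the bound holds for some domain $\mathcal X$ of at most $2^d$ points of the unit ball, and for datasets of size $N\le d^C$.*

The last sentence places the hard instances within the hypotheses of Theorem 3.3, so both parts of that theorem are tight. There are three further consequences.

- A method that keeps only $K$ single-precision copies of the network needs $K=\Omega(d/\varepsilon)$ for uniform accuracy. The copies may be nonlinear and trained in any way.
- Up to $n\approx p/\varepsilon$, and in particular when $n\le p$, no uniformly accurate summary beats storing the training inputs by more than a constant factor in the worst case.
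- Averaging the squares of $\lceil2/\varepsilon^2\rceil$ centered posterior samples is pointwise $\varepsilon$-accurate. Up to word length, this is optimal for $d^{-1/2}\le\varepsilon\le c$. It is suboptimal for $\varepsilon\ll d^{-1/2}$.

At the smallest admissible $\varepsilon$, both lower bounds have order $p^2$.

### 4.1 The Hard Datasets

Split an input as $(u,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. The *address* $u$ selects a linear region of the network, and $z$ carries a message. Only $m$ activation patterns can be linearly independent. The variance is quadratic, however, and we can find order $m^2$ patterns whose outer products are well conditioned.

**Lemma 4.2.** *With probability at least $1-2/d$, for every integer $1\le T\le c_1m^2$ there are vectors $u_1,\dots,u_T\in\mathbb Z^{d_1}$ and an orthogonal projection $\Pi$ on $\mathbb R^m$ with these properties.*

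*(i) If $\|z\|\le\sqrt d$, then $\|(u_t,z)\|\le6d^2m^5$ and no preactivation vanishes at $(u_t,z)$. The activation pattern $\chi_t\in\{0,1\}^m$ there does not depend on $z$.*

*(ii) The vectors $\psi_t=\Pi\chi_t$ satisfy $\|\sum_t\psi_t\psi_t^\top\|\le C\max\{T,m\}$.*

*(iii) For all $\beta\in\mathbb R^T$, we have $\|\sum_t\beta_t\psi_t\psi_t^\top\|_F^2\ge cm^2\|\beta\|^2$.*

**Addresses.** Fix such a $T$ and put $\lambda=\min\{1,m/T\}$. The leverage scores $\ell_t=\chi_t^\top(\sum_{t'}\chi_{t'}\chi_{t'}^\top)^+\chi_t$ are at most $1$ and sum to at most $m$. Call $t$ *active* if $\ell_t\le2\lambda$. At least $T/2$ addresses are active.

**Messages.** Fix a perfect square $k\le d_2/2$, and put $r=\lfloor d_2/(2k)\rfloor$ and $q=2kr$. We use only the first $q$ coordinates of $z$, divided into $r$ blocks of length $2k$, and set the others to zero. A *message* assigns a matrix $B\in\{\pm1\}^{k\times k}$ with $\|B\|\le C\sqrt k$ to every block of every active address. The number $M$ of these matrices satisfies $Mk^2\ge Tdk/24$.

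For a suitable $C$, at least nine tenths of all sign matrices obey the norm bound [3, Theorem 4.4.5]. So there are at least $2^{0.84Mk^2}$ messages. A Hamming ball of radius $Mk^2/10$ contains at most $2^{0.47Mk^2}$ of them. Greedy packing gives a set $\mathcal C$ of messages at pairwise Hamming distance at least $Mk^2/10$, with

$$\log_2|\mathcal C|\ge Mk^2/3\ge Tdk/72.\tag{2}$$

**Datasets.** Let the list $\mathcal L_t$ contain the *anchors* $\sqrt k\,e_i$ for $i\le q$. If $t$ is active, let it also contain, for each block and its matrix $B$, the $k$ *message vectors* $(\sqrt k\,e_i,Be_i)$ supported on that block. Put $Z_t=k^{-1}\sum_{z\in\mathcal L_t}zz^\top$. For inactive $t$ this is $I$. For active $t$ it is block diagonal, with blocks

$$I+\begin{pmatrix}I&B^\top/\sqrt k\\ B/\sqrt k&BB^\top/k\end{pmatrix}.$$

Thus $I\preceq Z_t\preceq CI$. The off-diagonal parts show that two distinct messages in $\mathcal C$ satisfy

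$$\sum_t\|Z_t-Z_t'\|_F^2\ge2\cdot\frac4k\cdot\frac{Mk^2}{10}=\frac45Mk.\tag{3}$$

Let $\gamma=1/(6d^2m^5)$, $x_t(z)=\gamma(u_t,z)$ and $R=m^4/\gamma^2$. For every $t$, the dataset contains $R$ copies each of $x_t(z)$ and $x_t(-z)$ for all $z\in\mathcal L_t$, and $2RkT$ copies of $x_t(0)$. It has at most $d^C$ points, of which at most $(3q+1)T\le2dT$ are distinct.

The domain $\mathcal X$ consists of the points $x_t(\pm z)$, where $z$ is zero, an anchor, any possible message vector, or of the form $e_i\pm e_{i'}$. These all have $\|z\|\le\sqrt d$, and $|\mathcal X|\le d^C2^{d/4}\le2^d$.

### 4.2 Reading the Message from the Variance

By Lemma 4.2(i), $\phi(x_t(z))=\gamma(\phi_t+F_tz)$ for a vector $\phi_t$ and a $p\times q$ matrix $F_t$. The cross terms from $z$ and $-z$ cancel. With $\tau=2Rk\gamma^2/\sigma^2\ge m^4$, we get

$$A=I+\sum_t\tau_t\phi_t\phi_t^\top+\tau\sum_tF_tZ_tF_t^\top,\tag{4}$$

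where $\tau_t\ge\tau T$ does not depend on the message. Define $Q_t=\tau F_t^\top A^{-1}F_t$. It is a second difference of the posterior variance:

$$z^\top Q_tz=\frac{\tau}{2\gamma^2}\big[v(x_t(z))+v(x_t(-z))-2v(x_t(0))\big].\tag{5}$$

The first of the next two lemmas limits the effect of relative errors on (5). The second shows that different messages give well-separated matrices $Q_t$, despite the matrix inverse and the interference between addresses.

**Lemma 4.3.** *For active $t$ and nonzero $z\in\mathbb Z^q$ with $\|z\|\le\sqrt d$,*

$$\frac{\tau}{2\gamma^2}\big[v(x_t(z))+v(x_t(-z))+2v(x_t(0))\big]\le4\lambda\|z\|^2 .$$

**Lemma 4.4.** *For any two messages,*

$$\sum_t\langle Q_t'-Q_t,\;Z_t-Z_t'\rangle\ge c_2\lambda^2\sum_t\|Z_t-Z_t'\|_F^2 .$$

*Proof of Theorem 4.1.* Put $c_3=\min\{c_2/50,\,c_1/20\}$ and assume $\varepsilon\le c_3$.

*(a)* Let $k$ be the largest perfect square at most $d_2/2$, so $k\ge d/24$. Let $T=\lfloor\min\{n/(2d),\,c_3m/\varepsilon\}\rfloor$. Then $1\le T\le2c_3m^2\le c_1m^2$ and $\varepsilon\le c_3\lambda$, and the datasets have at most $n$ distinct inputs.

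Fix the randomness of a $b$-bit summary so that it succeeds on at least half of $\mathcal C$. Suppose two of these messages receive the same string. Then $|v-v'|\le\varepsilon(v+v')$ on $\mathcal X$. A message vector has $\|z\|^2=2k$, so (5) and Lemma 4.3 give $|z^\top(Q_t'-Q_t)z|\le16\varepsilon\lambda k$ at active addresses. The anchors cancel in $Z_t-Z_t'$, and the two messages have $2Mk$ message vectors between them. Therefore

$$\sum_t\langle Q_t'-Q_t,Z_t-Z_t'\rangle\le32\varepsilon\lambda Mk<\tfrac45c_2\lambda^2Mk .$$

This contradicts Lemma 4.4 and (3). Hence $2^b\ge|\mathcal C|/2$, and (2) gives $b\ge cTd^2\ge cd\min\{n,p/\varepsilon\}$.

*(b)* Let $k$ be the largest perfect square at most $\min\{d_2/2,(c_3/\varepsilon)^2\}$. It is at least a quarter of this minimum. Let $T=\lfloor c_3m/(\varepsilon\sqrt k)\rfloor$. Then

$$m\le T\le\max\{2m,10c_3m^2\}\le c_1m^2,\qquad \varepsilon\sqrt k\le c_3\lambda .$$

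Let $\mathbf Q$ be the vector of the $4k^2M$ entries in the diagonal blocks of the active $Q_t$. Form an estimate $\hat{\mathbf Q}$ by substituting $\hat v$ into (5) and using

$$4(Q_t)_{ii'}=(e_i+e_{i'})^\top Q_t(e_i+e_{i'})-(e_i-e_{i'})^\top Q_t(e_i-e_{i'}).$$

By Minkowski's inequality and Lemma 4.3, each entry has root mean square error at most $4\varepsilon\lambda$. So $\mathbb E\|\hat{\mathbf Q}-\mathbf Q\|^2\le64\varepsilon^2\lambda^2k^2M$.

The matrices $Z_t-Z_t'$ are supported on these same blocks. By Lemma 4.4, Cauchy–Schwarz and (3), distinct messages in $\mathcal C$ have $\|\mathbf Q-\mathbf Q'\|^2\ge\frac45c_2^2\lambda^4Mk$. Markov's inequality now shows that choosing the message nearest to $\hat{\mathbf Q}$ fails with probability at most $320\varepsilon^2k/(c_2\lambda)^2\le1/2$.

For each value of the randomness, at most $2^b$ messages are recovered correctly. Hence $2^b\ge|\mathcal C|/2$, and (2) gives $b\ge c\,md\sqrt k/\varepsilon\ge cp\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$. ∎

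## 5 Conclusions

The posterior mean of an NTK-GP is one parameter vector. A uniformly accurate posterior variance costs order $d/\varepsilon$ bits per parameter in the worst case, and a coreset with paired predictors attains this cost.

These results concern memory, for the finite-width kernel. The hard datasets are constructed and contain repeated inputs, so benign data may need far less. Our estimator also needs a coreset and one training run on it per query. We do not know whether the same memory can be reached using only forward passes at query time.

## References

[1] S. Calvo-Ordoñez, K. Palla, K. Ciosek. Epistemic uncertainty and observation noise with the neural tangent kernel. arXiv:2409.03953, 2024.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[3] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

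[4] S. Calvo-Ordoñez, J. Plenk, et al. A Gaussian process view on observation noise and initialization in wide neural networks. arXiv:2502.01556, 2025.

[5] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[6] J. Antorán et al. Sampling-based inference for large linear models, with application to linearised Laplace. ICLR, 2023.

[7] M. Miani, L. Beretta, S. Hauberg. Sketched Lanczos uncertainty score. arXiv:2409.15008, 2024.

[8] S. Calvo-Ordoñez, J. Plenk, et al. Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279, 2026.

[9] M. Zanger et al. Contextual similarity distillation: ensemble uncertainties with a single model. 2025.

[10] D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

[11] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS, 2016.

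[12] A. Jambulapati, A. Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA, 2018.

[13] J. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 2020.

[14] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[15] J. Wenger, G. Pleiss, P. Hennig, J. Cunningham, J. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. ICML, 2022.

[16] T. Gyger, R. Furrer, F. Sigrist. Iterative methods for full-scale Gaussian process approximations for large spatial data. arXiv:2405.14492, 2024.

[17] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.

[18] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[19] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.

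[20] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.

## A Related Work

**Predictor Networks.** The follow-up [4] to [1] proves that regularized training of a sufficiently wide network stays close to its linearization. Posterior samples can be obtained by training [5, 6], and they estimate variances at the Monte Carlo rate. Miani et al. [7] reduce memory by sketching a low-rank uncertainty score, and [8] approximates the NTK features by last-layer features. Neither guarantees relative accuracy for $v$ on arbitrary data. Regressing on kernel similarities to a query, as we do to compute $\tilde v$, appears in [9]. Janz et al. [10] show that ensemble sampling in linear bandits needs an ensemble size linear in the dimension. That bound concerns one algorithm, whereas Theorem 4.1 concerns all summaries.

**Sketching Quadratic Forms.** The closest lower bounds are those of Andoni et al. [11]. For arbitrary positive semidefinite $p\times p$ matrices and arbitrary query vectors, they show that $\Omega(p^2)$ bits are needed for all queries at once, and $\Omega(p/\varepsilon^2)$ for one query at a time. In our problem, both data and queries must be Jacobians of $d$-bit inputs. Theorem 3.3 shows that neither bound survives this restriction in general.

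A $1/\varepsilon$ dependence was known for graph Laplacians and their pseudoinverses, using graph decompositions [11, 12], and for kernel density estimates with additive error [13]. For general features, a spectral coreset [14] alone uses $O(pd/\varepsilon^2)$ bits. We know of no earlier tight bound for the posterior variance of a nonlinear network.

**Variance Reduction.** Using an approximate matrix as a control variate is an established idea in GP computation [15], including for predictive variances [16]. Balancing an approximation against a stochastic correction to turn $\varepsilon^{-2}$ into $\varepsilon^{-1}$ is the principle behind Hutch++ [17]. Algorithm 1 combines these ideas with a spectral coreset, which is cheap to store and gives relative accuracy in every direction.

## B Proofs

We use three published results.

**(F1) Sparsification [14].** Let $H=\sum_iy_iy_i^\top$ with $y_i\in\mathbb R^p$, and let $0<\eta<1$. There are weights $\omega_i\ge0$, at most $\lceil p/\eta^2\rceil$ of them nonzero, with $(1-\eta)^2H\preceq\sum_i\omega_iy_iy_i^\top\preceq(1+\eta)^2H$.

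**(F2) Restricted invertibility [19].** A nonzero $n_0\times n_0$ matrix $X$ has $\lfloor\|X\|_F^2/(4\|X\|^2)\rfloor$ columns that form a matrix with least squared singular value at least $\|X\|_F^2/(4n_0)$.

**(F3) Partitioning [20, Corollary 1.5].** Suppose $\|\sum_iy_iy_i^\top\|\le\Lambda$ and $\|y_i\|^2\le\rho$ for all $i$. For every integer $h\ge1$, the indices can be partitioned into $h$ parts such that the sum over each part has norm at most $2\Lambda/h+2\rho$. The cited statement assumes that the sum is the identity. This form follows by rescaling and padding with short vectors.

### B.1 The Upper Bound

*Proof of Lemma 3.2.* Put $\eta=\delta/4$, $y_i=\phi(x_i)$ and $H=\sum_iy_iy_i^\top$. Discard each $i$ with $y_iy_i^\top\preceq(\eta/N)H$. This removes at most $\eta H$. Applying (F1) to the rest gives

$$(1-\eta)^3H\preceq\sum_i\omega_iy_iy_i^\top\preceq(1+\eta)^2H\preceq2H .$$

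Every weight is below $2N/\eta$, since otherwise its point would have been discarded. Round the weights down to multiples of $\eta$, which removes at most another $\eta H$. The result lies between $(1-\delta)H$ and $(1+\delta)H$, so it is a $\delta$-coreset. Each of its $O(p/\delta^2)$ points takes $d+\lceil\log_2(2N/\eta^2)\rceil=O(d)$ bits. ∎

*Proof of Theorem 3.3.* We first discretize (1). Store the coreset, from which the decoder computes $\tilde A$ and $y$. Draw $\zeta_j$ uniformly from $\{\pm1\}^p$. Obtain $\rho_j\in\mathbb Z^p$ by rounding each coordinate of $G\zeta_j/\delta$ to a neighboring integer, independently and without bias.

Since $\|G\zeta_j/\delta\|\le\sqrt p$, we have $\|\rho_j\|_1\le2p$. There are at most $2^p\binom{3p}{p}\le2^{4p}$ such integer vectors, so the pair $(\zeta_j,\rho_j)$ takes $5p$ bits. The decoder returns

$$\hat v(x)=\|y\|^2+\frac\delta K\sum_{j=1}^K(y^\top\zeta_j)(y^\top\rho_j).$$

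This is unbiased. Given $\zeta_j$, the rounding errors are independent, centered and bounded by $1$. By Hoeffding's lemma, both $y^\top\zeta_j$ and $y^\top\rho_j$ have sub-Gaussian norm at most $C\|y\|$. The bounds of Proposition 3.1 therefore hold with the same proof. The summary has $C(pd/\delta^2+pK)$ bits.

For (a), take $\delta=\sqrt\varepsilon/2$ and $K=\lceil C'd/\varepsilon\rceil$ with $C'$ large. The tail bound with $t=d+2$ and a union bound over $\mathcal X$ give uniform accuracy with $Cpd/\varepsilon$ bits. Alternatively, the distinct inputs and their multiplicities take $Cnd$ bits and determine $v$ exactly.

For (b), take $\delta^2=\varepsilon\sqrt d/4$ and $K=\lceil C'\sqrt d/\varepsilon\rceil$, and use the mean square bound. ∎

### B.2 Finding the Addresses

Write $w_j=(w_j',w_j'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $\bar w_j=w_j'/\|w_j'\|$. We work on the event that, for all $j\ne l$,

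$$|a_j|\ge m^{-2},\qquad\|w_j'\|\ge1,\qquad\|w_j\|\le2\sqrt d,\qquad|\bar w_j^\top\bar w_l|\le\mu:=d^{-1/3}.\tag{6}$$

The first condition fails with probability at most $1/m\le1/d$. By Gaussian and spherical concentration, the others fail with probability at most $Cm^2e^{-cd^{1/3}}\le1/d$.

Let $g\sim\mathcal N(0,I_{d_1})$, $g_j=\bar w_j^\top g$ and $s=(\operatorname{sgn}g_j)_{j\le m}$. The next lemma adapts the Hermite argument for the least eigenvalue of the NTK (see [18]) to products of two neurons.

**Lemma B.1.** *Every symmetric $m\times m$ matrix $Y$ with zero diagonal satisfies $\mathbb E(s^\top Ys)^2\ge c\|Y\|_F^2$.*

*Proof.* Fix an odd integer $\nu>6\alpha$, and let $H=\mathrm{He}_\nu/\sqrt{\nu!}$ be the normalized Hermite polynomial. For a standard normal $X$, put $\kappa=\mathbb EH(X)^4$ and

$$\eta=\mathbb E[H(X)\operatorname{sgn}X]=2\,\mathrm{He}_{\nu-1}(0)/\sqrt{2\pi\,\nu!}\ne0 .$$

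For a pair $e=\{j,l\}$, let $U_e=s_js_l$ and $V_e=H(g_j)H(g_l)$.

Cauchy–Schwarz gives $\mathbb EV_e^2\le\kappa$. The function $H\cdot\operatorname{sgn}$ is even and has mean $\eta$. If $h_i$ are its Hermite coefficients, then

$$\mathbb EV_eU_e=\sum_{i\text{ even}}h_i^2(\bar w_j^\top\bar w_l)^i\ge\eta^2 .$$

Now let $e\ne e'$ and choose $j\in e\setminus e'$. Condition on the at most three other variables $g_l$ with $l\in e\cup e'$. The projection of $\bar w_j$ onto the span of their directions has length $\rho$, where $\rho^2\le3\mu^2/(1-2\mu)\le4\mu^2$. The conditional expectation of $H(g_j)$ is $\rho^\nu H(X')$ for a standard normal $X'$. Hölder's inequality gives

$$|\mathbb EV_eU_{e'}|\le(2\mu)^\nu,\qquad|\mathbb EV_eV_{e'}|\le\kappa(2\mu)^\nu .$$

There are fewer than $m^2$ pairs, and $m^2(2\mu)^\nu\le2^\nu d^{2\alpha-\nu/3}\le\eta^2/2\le 1$ for large $d$. So $U=\sum_eY_eU_e$ and $V=\sum_eY_eV_e$ satisfy

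$$\mathbb EUV\ge\frac{\eta^2}{2}\sum_eY_e^2,\qquad\mathbb EV^2\le2\kappa\sum_eY_e^2 .$$

Hence $\mathbb EU^2\ge\frac{\eta^4}{8\kappa}\sum_eY_e^2$. Finally, $s^\top Ys=2U$ and $\|Y\|_F^2=2\sum_eY_e^2$. ∎

*Proof of Lemma 4.2.* The matrix $\Sigma=\mathbb Ess^\top$ has trace $m$, so at least $m/2$ of its eigenvalues are at most $2$. Intersect the span of the corresponding eigenvectors with $\mathbf 1^\perp$, and let $\Pi$ project onto the result. Then $\Pi\Sigma\Pi\preceq2I$ and $\operatorname{rank}\Pi\ge m/2-1$.

Let $\mathcal W$ be the space of symmetric matrices $Y=\Pi Y\Pi$ with zero diagonal. For large $m$, its dimension $n_0$ lies between $m^2/10$ and $m^2$. Let $\xi_0$ be the orthogonal projection of $\Pi ss^\top\Pi$ onto $\mathcal W$. Since $\langle\xi_0,Y\rangle=s^\top Ys$ for $Y\in\mathcal W$, Lemma B.1 shows that the second-moment operator $\Gamma$ of $\xi_0$ satisfies $\Gamma\succeq cI$. Thus $\xi=\Gamma^{-1/2}\xi_0$, viewed in $\mathbb R^{n_0}$, satisfies $\mathbb E\xi\xi^\top=I$ and $\|\xi\|^2\le Cn_0$.

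*Sampling.* Draw $n_0$ independent copies $(g^{(i)},s^{(i)},\xi^{(i)})$, and let $\Xi$ have columns $\xi^{(i)}$. Then $\|\Xi\|_F^2$ has mean $n_0^2$ and variance at most $Cn_0^3$. Independence also gives

$$\mathbb E\|\Xi^\top\Xi\|_F^2\le Cn_0^3,\qquad\mathbb E\Big\|\sum_i\Pi\big(s^{(i)}s^{(i)\top}-\Sigma\big)\Pi\Big\|_F^2\le n_0m^2\le10n_0^2 .$$

Except with probability $1/m+1/d$, we have $|\bar w_j^\top g^{(i)}|\ge m^{-4}$ and $\|g^{(i)}\|\le md$ for all $i,j$. By the inequalities of Markov and Chebyshev, we can fix an outcome with these two properties for which

$$\|\Xi\|_F^2\ge\frac{n_0^2}2,\qquad\|\Xi^\top\Xi\|_F^2\le C_0n_0^3,\qquad\Big\|\sum_i\Pi s^{(i)}s^{(i)\top}\Pi\Big\|\le C_0n_0 .$$

*First selection.* The squared singular values of $\Xi$ that exceed $4C_0n_0$ sum to at most $n_0^2/4$. Project out their left singular vectors. The resulting matrix $X$ has $\|X\|_F^2\ge n_0^2/4$ and $\|X\|^2\le4C_0n_0$. By (F2), there is a set of $T_1\ge c_1m^2$ indices such that every $\beta$ supported on it satisfies

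$$\Big\|\sum_i\beta_i\Pi s^{(i)}s^{(i)\top}\Pi\Big\|_F^2\ge c\|\Xi\beta\|^2\ge c\|X\beta\|^2\ge\frac{cn_0}{16}\|\beta\|^2 .\tag{7}$$

*Second selection.* Apply (F3) to the $T_1$ selected vectors $\Pi s^{(i)}$, with $h=\lfloor T_1/T\rfloor$, $\Lambda=C_0n_0$ and $\rho=m$. The largest part has at least $T$ indices. Keep $T$ of them and relabel them $1,\dots,T$. Inequality (7) still holds for them, and

$$\Big\|\sum_t\Pi s^{(t)}s^{(t)\top}\Pi\Big\|\le\frac{4C_0n_0T}{T_1}+2m\le C\max\{T,m\}.\tag{8}$$

*Rounding.* Let $L=5dm^4$, and let $u_t$ be an integer vector nearest to $Lg^{(t)}$. If $\|z\|\le\sqrt d$, then $(u_t,z)$ is within distance $2\sqrt d$ of $(Lg^{(t)},0)$, so its norm is at most $6d^2m^5$. By (6), each preactivation at $(Lg^{(t)},0)$ has absolute value at least $5d$, and moving to $(u_t,z)$ changes it by at most $4d$. This proves (i), with $\chi_t=(s^{(t)}+\mathbf 1)/2$.

Since $\Pi\mathbf 1=0$, we have $\psi_t=\Pi s^{(t)}/2$. So (8) gives (ii), and (7) gives (iii). ∎

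### B.3 From Messages to Variances

*Proof of Lemma 4.3.* Take a parameter direction $\theta$ with components $\dot a_j,\dot w_j',\dot w_j''$. Then $\theta^\top F_tz=\chi_t^\top Y_\theta z$, where row $j$ of $Y_\theta$ consists of the first $q$ coordinates of $(\dot a_jw_j''+a_j\dot w_j'')/\sqrt m$. The matrix $Y_\theta$ does not depend on $t$. The definition of $\ell_t$, equation (4) and $Z_{t'}\succeq I$ give

$$\tau(\theta^\top F_tz)^2\le\tau\ell_t\sum_{t'}(\theta^\top F_{t'}z)^2\le\ell_t\|z\|^2\,\theta^\top A\theta .$$

Choosing $\theta=A^{-1}F_tz$ yields $z^\top Q_tz\le\ell_t\|z\|^2\le2\lambda\|z\|^2$. Also, $A\succeq\tau T\phi_t\phi_t^\top$ implies $\tau\phi_t^\top A^{-1}\phi_t\le1/T\le\lambda$. The left side of the lemma equals $z^\top Q_tz+2\tau\phi_t^\top A^{-1}\phi_t$, and $\|z\|\ge1$. ∎

*Proof of Lemma 4.4.* Put $\Delta_t=Z_t-Z_t'$ and $D=A-A'=\tau\sum_tF_t\Delta_tF_t^\top$. Since $A'^{-1}-A^{-1}=A'^{-1}DA^{-1}$, we have the exact identity

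$$\sum_t\langle Q_t'-Q_t,\Delta_t\rangle=\operatorname{tr}(A'^{-1}DA^{-1}D).\tag{9}$$

We bound the right side by restricting to a subspace of parameters. For $Y\in\mathbb R^{m\times q}$, let $EY$ be the parameter direction in which the first $q$ coordinates of $\dot w_j''$ are $\sqrt m/a_j$ times row $j$ of $\Pi Y$. All its other coordinates are zero. Identifying $\mathbb R^{m\times q}$ with $\mathbb R^m\otimes\mathbb R^q$, and using (6), we have

$$E^\top\phi_t=0,\qquad E^\top F_t=\psi_t\otimes I,\qquad\|E\|^2\le m^5\le\tau m .$$

By (4), the bound $Z_t\preceq CI$ and Lemma 4.2(ii),

$$E^\top AE=E^\top E+\tau\sum_t\psi_t\psi_t^\top\otimes Z_t\preceq\Lambda I,\qquad\Lambda:=C\tau\max\{T,m\}.$$

Thus $\|A^{1/2}E\|^2\le\Lambda$, which is equivalent to $A^{-1}\succeq EE^\top/\Lambda$. The same holds for $A'$. The trace of a product of two positive semidefinite matrices is monotone in each factor. Using this twice gives

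$$\operatorname{tr}(A'^{-1}DA^{-1}D)\ge\frac{\|E^\top DE\|_F^2}{\Lambda^2}=\frac{\tau^2}{\Lambda^2}\sum_{i,i'}\Big\|\sum_t(\Delta_t)_{ii'}\,\psi_t\psi_t^\top\Big\|_F^2 .$$

By Lemma 4.2(iii), this is at least

$$\frac{c\,m^2}{\max\{T,m\}^2}\sum_t\|\Delta_t\|_F^2=c\lambda^2\sum_t\|\Delta_t\|_F^2 .$$

Together with (9), this proves the lemma. ∎
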